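\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ls}{\ell^\star}
\newcommand{\lb}{\bar\ell}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\sF}{\mathscr{F}}
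\newcommand{\sG}{\mathscr{G}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\dd}{\mathsf{d}}

\title{Multi-class Stochastic Gradient Descent with Non-commuting Covariances, Arbitrarily Many Classes and Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a deterministic equivalent for one-pass stochastic gradient descent (SGD) on Gaussian mixtures in dimension $d$ that requires no relation between the classes and no bound on their number. The theorem of Collins-Woodfin and Seroussi assumes commuting covariances and $O(\log d)$ classes and, when the number of classes grows, orthogonal means and a Lipschitz loss. We remove these four restrictions. On bounded time intervals our error is $O((1+\|W_0\|)/\sqrt d)$, where $\|W_0\|$ is the Hilbert--Schmidt norm of the initial and ground-truth parameters, and this order is optimal. For smooth convex losses and stable learning rates, we show in addition that the error grows only polynomially in time. The deterministic equations then describe $d^{1+c}$ steps of SGD, whereas without convexity they can fail after $O(d\log d)$ steps. As an application, we identify the learning curve of multi-class logistic regression up to a factor $1+o(1)$, with polynomially many labels and over a polynomially long time.
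\end{abstract}

\section{Introduction}

Classification data usually consist of many classes, and each class has its own directions of large and small variance. Gaussian mixtures are the simplest model with both features. It is therefore natural to ask whether the learning curve of stochastic gradient descent (SGD) on such a mixture can be predicted exactly when the dimension $d$ is large.

Collins-Woodfin and Seroussi \cite[Theorem 1]{CS} gave such a prediction. They showed that, during $Td$ steps with $T$ fixed, a large family of statistics stays within $d^{-1/2+\zeta}$ of the solution of a system of ODEs, for every $\zeta>0$. Their covariances must share an eigenbasis, and there may be at most $O(\log d)$ classes. If the number of classes grows, the means must be orthogonal and the loss Lipschitz. Their simulations suggest that more is true: for the square loss, the ODEs predict the risk even with as many classes as dimensions. Moreover, the scaling laws that they derive concern $t\to\infty$, while the comparison with SGD is made on a fixed interval. In this paper we address both the restrictions on the mixture and the restriction on time.

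\paragraph{Main contributions}
\begin{itemize}
\item We give a closed deterministic system for arbitrary bounded covariances and means. It reduces to the system of \cite{CS} when the covariances commute.
\item We bound the error of this system with a constant that depends on neither the number of classes nor the number of outputs (Theorem \ref{thm:main}). The bound is of optimal order (Proposition \ref{prop:sharp}).
\item For smooth convex losses we prove an error bound that is polynomial in time (Theorem \ref{thm:long}). It needs no strong convexity, no regularization and no lower bound on the covariances. In particular, the iterates may diverge.
\item For logistic regression we control the \emph{relative} error of the predicted risk up to time $d^c$, for any $c<1/13$ (Proposition \ref{prop:softmax}). For the square loss we prove that the risk is predicted correctly for any number of classes (Proposition \ref{prop:mse}).
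\end{itemize}

There are two technical obstacles. The first is that the equations do not close on finitely many statistics, uniformly in $d$. In \cite{CS} they are closed with a product of resolvents, one for each class, followed by a net argument. We instead use all quadratic forms of bounded operator norm, and take the supremum over them \emph{outside} the expectation. The drift is an average over classes, so Minkowski's inequality closes the estimate without a union bound. The second obstacle is that Gr\"onwall's inequality loses a factor $e^{CT}$. For convex losses we show that the deterministic dynamics, including its noise term, does not expand the Bures--Wasserstein distance. A single run of SGD is not close to the deterministic state in this distance. We therefore apply the stability estimate to the mean and covariance of SGD, and prove concentration around the mean separately.

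\subsection*{Related work}

\paragraph{Deterministic limits of SGD.}
ODE descriptions of online learning appear in \cite{SS} and were made rigorous for isotropic data in \cite{Goldt,BGJ}. The resolvent method for one anisotropic Gaussian is due to \cite{CPPS}. Its multi-class extension \cite{CS} is the closest work to ours. Sabelli \cite{Sab} extends the method to adversarial training, for two classes with commuting covariances. Gheissari and Jagannath \cite{GJ} prove universality for a fixed number of classes with i.i.d.\ noise coordinates, with comparisons lasting a small multiple of $d\log d$ steps.

\paragraph{Many outputs and long times.}
Networks of growing width on a single isotropic Gaussian are treated in \cite{Veiga,Arn}. Tsiolis, Wu, Thrampoulidis and Erdogdu \cite{Tsi} study logistic regression with up to $d$ classes and nearly orthonormal means. They determine the risk up to constant factors, until a time of the order of the inverse noise level. Our results concern the exact curve, with noise of order one. For the mean-field limit of two-layer networks, \cite{GNS} obtains uniform-in-time bounds, also by treating concentration and bias separately.

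\paragraph{Sources of the techniques.}
The Doob decomposition, and the scheme of approximate solutions followed by stability, come from \cite{CPPS,CS}. Our auxiliary Gaussian process is a McKean--Vlasov version of the homogenized SGD of these papers. Placing a supremum over test functions outside the expectation is a familiar device for particle approximations; see \cite{RvH}. We use the non-expansiveness of convex SGD as in \cite{HRS}, within a leave-one-out argument of Efron--Stein type \cite{ES}. Wasserstein contraction for convex gradient flows is classical \cite{AGS}; see \cite{Lam} for Gaussian measures.

\paragraph{Notation}
We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Hilbert--Schmidt, operator and nuclear norms, and $\oplus$ for concatenation. For a random matrix, $\|U\|_q=(\E\|U\|^q)^{1/q}$. A centered random matrix $N$ has covariance $S\otimes F$ if $\E N_{ju}N_{kv}=S_{jk}F_{uv}$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(d^{-D})$ for every $D$.

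\subsection{Model set-up}

There are $\ls$ classes, with probabilities $p_i$. The integer $\ls$ is arbitrary. A sample consists of a class $i$, a feature $a\in\R^d$ and a noise $\e$, which is independent of $(i,a)$ and has moments of all orders. The parameter is $X\in\R^{d\times\ell}$. We put
\[
W=X\oplus X^\star\in\R^{d\times\lb},
\]
where $X^\star$ is a fixed ground truth. It has no columns in the hard-label setting of \cite{CS}, where our $W$ is denoted $\hat X$. The risk is $\cL(X)=\E f_i(W^\top a;\e)$.

For $r=x\oplus x^\star\in\R^{\lb}$, let $g_i(r;\e)=\nabla_xf_i(r;\e)\oplus0\in\R^{\lb}$. We often omit $\e$. For $\theta=(B,m)$ with $B\succeq0$, take $r\sim\cN(m,B)$ independent of $\e$ and define
\[
\cL_i(\theta)=\E f_i(r),\quad h_i(\theta)=\E g_i(r),\quad H_i(\theta)_{uv}=\E\,\partial_u g_{i,v}(r),\quad F_i(\theta)=\E\, g_i(r)g_i(r)^\top .
\]
We set $\|\theta\|^2=\|B\|^2+\|m\|^2$. Throughout, $L\ge1$ is a fixed constant.

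\begin{assumption}[Data and initialization]\label{ass:data}
Given the class $i$, we have $a\sim\cN(\mu_i,K_i)$ with $\|K_i\|_\op\le L$ and $\|\mu_i\|\le L$. The matrix $W_0=X_0\oplus X^\star$ is deterministic and $\|W_0\|_\op\le L$.
\end{assumption}

We write $S_i=K_i+\mu_i\mu_i^\top$ and $\theta_i(W)=(W^\top K_iW,\,W^\top\mu_i)$.

\begin{assumption}[Growth of the loss]\label{ass:growth}
Each $f_i$ is $C^2$ in $r$. It and its first two derivatives in $r$ are polynomially bounded in $(r,\e)$, with no uniformity required. For some $\alpha\in[0,1]$,
\[
\|g_i(r;\e)\|\le L(1+\|r\|+\|\e\|)^\alpha .
\]
If $\alpha>0$, then also $\|W_0\|\le L$ and $\|\e\|_q\le L\sqrt q$ for all $q\ge2$.
\end{assumption}

\begin{assumption}[Averaged derivatives]\label{ass:lip}
For each $R>0$ there is a constant $L_R$ such that, for all $i$, the functions $h_i,H_i,F_i$ are $L_R$-Lipschitz on $\{\theta:B\succeq0,\ \|\theta-\theta_i(W_0)\|\le R\}$.
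\end{assumption}

Assumption \ref{ass:lip} follows from the global Lipschitz assumption of \cite{CS}. We do not treat the variant in \cite{CS} where regularity holds only on an open set. Two normalizations differ from the wording of that paper. We bound $\max_i\|\mu_i\|$, on which the constants in its proofs also depend. We bound $\|W_0\|_\op$, which takes the place of the operator-norm stopping time used there when $\ls$ grows.

\subsection{Algorithmic set-up}

Let $(i_k,a_k,\e_k)_{k\ge1}$ be independent samples, and let $\cF_k$ be generated by the first $k$ of them. Given deterministic rates $\gamma_k\in[0,L]$, one-pass SGD is
\begin{equation}\label{eq:sgd}
W_{k+1}=W_k-\eta_k\,a_{k+1}\,g_{i_{k+1}}(W_k^\top a_{k+1};\e_{k+1})^\top,\qquad \eta_k=\gamma_k/d .
\end{equation}
The last block of $W_k=X_k\oplus X^\star$ does not move. When a single step is under discussion, we abbreviate the increment to $-\eta\,ag^\top$.

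\section{Main results: Deterministic dynamics for general mixtures}

\paragraph{Time scale} For $t\ge0$ put $W_{td}=W_{\lfloor td\rfloor}$ and $\gamma(t)=\gamma_{\lfloor td\rfloor}$.

\paragraph{Differential equations} The unknowns are a matrix $\sM_t\in\R^{d\times\lb}$ and a linear map $\sZ_t:\R^{d\times d}\to\R^{\lb\times\lb}$. The value $\sZ_t(A)$ will predict $W_{td}^\top AW_{td}$. For such a pair $(M,Z)$, define
\begin{align*}
\sG_t(M,Z)&=-\gamma(t)\sum_ip_i\big(K_iMH_i+\mu_ih_i^\top\big),\\
\sF_t(M,Z;A)&=-\gamma(t)\sum_ip_i\big(Z(AK_i)H_i+H_i^\top Z(K_iA)+M^\top A\mu_ih_i^\top+h_i\mu_i^\top AM\big)\\
&\qquad+\frac{\gamma(t)^2}{d}\sum_ip_i\Tr(AS_i)F_i,
\end{align*}
where $h_i,H_i,F_i$ are evaluated at $(Z(K_i),M^\top\mu_i)$. The system is
\begin{equation}\label{eq:ode}
\dot\sM_t=\sG_t(\sM_t,\sZ_t),\qquad \dot\sZ_t(A)=\sF_t(\sM_t,\sZ_t;A),\qquad \sM_0=W_0,\quad \sZ_0(A)=W_0^\top AW_0 .
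\end{equation}
Solutions are understood in integral form and must satisfy $\sZ_t(K_i)\succeq0$. We put
\[
\vartheta_i(t)=(\sZ_t(K_i),\sM_t^\top\mu_i),\qquad \sL(t)=\sum_ip_i\cL_i(\vartheta_i(t)).
\]
To compute these it suffices to let $A$ range over the algebra generated by the $K_i$. The errors of the prediction are
\[
\Delta_t(A)=W_{td}^\top AW_{td}-\sZ_t(A),\qquad \Gamma_t(P)=(W_{td}-\sM_t)^\top P,
\]
where $P$ has $d$ rows and any number of columns.

\begin{theorem}[Learning curves for general mixtures]\label{thm:main}
Under Assumptions \ref{ass:data}--\ref{ass:lip}, the system \eqref{eq:ode} has a unique solution on $[0,\infty)$. Let $T>0$ and $q\ge2$. For all deterministic $A,P$ with $\|A\|_\op,\|P\|_\op\le1$,
\[
\Big\|\sup_{t\le T}\big(\|\Delta_t(A)\|+\|\Gamma_t(P)\|\big)\Big\|_q\le C\,\frac{1+\|W_0\|+\|P\|}{\sqrt d}.
\]
The constant $C$ depends only on $T,q,L$ and $(L_R)$. It does not depend on $d$, $\ls$ or $\lb$.
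\end{theorem}

Take $A=K_i/L$ and $P=\mu_i/L$, and apply Minkowski's inequality. For any $L$-Lipschitz functions $\psi_i$ we obtain
\begin{equation}\label{eq:risk}
\Big\|\sup_{t\le T}\sum_ip_i\big|\psi_i(\theta_i(W_{td}))-\psi_i(\vartheta_i(t))\big|\Big\|_q\le C\,\frac{1+\|W_0\|}{\sqrt d}.
\end{equation}
If $\|W_0\|=O(1)$, the error is thus $O(d^{-1/2})$ however many classes and outputs there are. For a Lipschitz loss and $\|W_0\|\asymp\sqrt{\ls}$, which is the soft-label scaling of \cite{CS}, it vanishes whenever $\ls=o(d)$.

\begin{remark}[The commuting case]
Suppose the $K_i$ have common orthonormal eigenvectors $u_\rho$. Then $d\sZ_t(u_\rho u_\rho^\top)$ and $d\sM_t^\top u_\rho u_\rho^\top\mu_j$ solve the ODEs of \cite{CS}, with the matrix products written in symmetrized form. The statistics of \cite[Theorem 1]{CS} are pseudo-Lipschitz functions of $(W\oplus\mu)^\top A(W\oplus\mu)$, where $\mu=\mu_1\oplus\dots\oplus\mu_{\ls}$ and $A$ is a bounded polynomial in the $K_i$. If $\lb,\ls=O(\log d)$, Theorem \ref{thm:main} with $P=\mu/(L\sqrt{\ls})$ bounds their error in every $L^q$ by $d^{-1/2}$ times a power of $\log d$. Markov's inequality then gives the conclusion of that theorem.
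\end{remark}

\paragraph{Long times} Our second result requires convexity and a stable learning rate. As in \cite{CPPS,CS}, the threshold involves the average eigenvalue.

\begin{assumption}[Convex loss]\label{ass:convex}
There are $\beta>0$ and $\delta\in(0,1]$ such that, for all $i$:
\begin{enumerate}
\item $0\preceq\nabla_x^2f_i\preceq\beta I$, and $\nabla_x^2f_i$ is $L$-Lipschitz in $x$ for the operator norm.
\item $\gamma_k\beta\Tr(S_i)/d\le2-\delta$ for all $k$.
\item $h_i$ and $H_i$ are $L$-Lipschitz. For every $\theta'$ there is a linear map $F_i'(\theta')$ with
\[
\|F_i(\theta)-F_i(\theta')-F_i'(\theta')(\theta-\theta')\|_*\le L\|\theta-\theta'\|^2\qquad\text{for all }\theta .
\]
\end{enumerate}
\end{assumption}

\begin{theorem}[Polynomial horizons]\label{thm:long}
Suppose Assumptions \ref{ass:data}--\ref{ass:convex} hold, $d\ge d_0(L,\beta,\delta)$ and $1\le T\le d$. Let $A,P$ be as in Theorem \ref{thm:main}, and put $\Lambda=T+\sqrt{\lb}+\|P\|$. For all $q\ge2$ and $\zeta>0$,
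\[
\Big\|\sup_{t\le T}\big(\|\Delta_t(A)\|_*+\|\Gamma_t(P)\|\big)\Big\|_q\le C\,\Lambda^{11/2+2\alpha}\,d^{-1/2+\zeta},
\]
where $C$ depends only on $q,\zeta,L,\beta,\delta$. For each single $t\le T$, the bound holds with $\zeta=0$.
\end{theorem}

We do not claim that the exponent of $\Lambda$ is optimal. The next proposition, proved in Appendix \ref{app}, shows that Theorem \ref{thm:main} is sharp in both $d$ and $\|W_0\|$. It also shows that Theorem \ref{thm:long} needs some power of $T$, and that it fails without convexity.

\begin{proposition}[Lower bounds]\label{prop:sharp}
Take two equally likely classes with $K_i=I$ and $\mu_i=0$. Let $\gamma_k=1$, and let $td$ be an integer.
\begin{enumerate}
\item For $f_i(r)=(-1)^ir_1$ and any $W_0$ with $\|W_0\|_\op\le L$, all four assumptions hold and
\[
\E\|\Delta_t(I)\|^2\ge 2(t\|W_0\|^2+t^2)/d.
\]
\item For $\lb=1$, $W_0=0$ and $f_i(r)=(-1)^ir-r^2/2$, Assumptions \ref{ass:data}--\ref{ass:lip} hold and $\E|\Gamma_t(v)|^2\ge(3^t-1)/(2d)$ for every unit vector $v$.
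\end{enumerate}
\end{proposition}

The proofs of the theorems are organized as follows.
\begin{enumerate}
\item Section \ref{sec:gauss} represents the solution of \eqref{eq:ode} by the first two moments of a Gaussian process.
\item Section \ref{sec:doob} bounds the residual of SGD in \eqref{eq:ode}, and Section \ref{sec:gronwall} deduces Theorem \ref{thm:main}.
\item Section \ref{sec:conc} shows that, for convex losses, quadratic statistics concentrate around their means for polynomially long times.
\item Section \ref{sec:stab} proves stability in the Bures--Wasserstein distance, and Section \ref{sec:approx} applies it to obtain Theorem \ref{thm:long}.
\end{enumerate}

\section{Illustrative example: Multi-class logistic regression}

Let $W=X$ and $\ell\ge2$. Give class $i$ a label $y(i)\in[\ell]$, which several classes may share. The cross-entropy loss is
\begin{equation}\label{eq:softmax}
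f_i(r)=\log\sum_{j=1}^\ell e^{r_j}-r_{y(i)} .
\end{equation}

\begin{proposition}[Logistic learning curves]\label{prop:softmax}
Consider the loss \eqref{eq:softmax} under Assumption \ref{ass:data}.
\begin{enumerate}
\item For all $\ell$ and $\ls$,
\[
\Big\|\sup_{t\le T}|\cL(X_{td})-\sL(t)|\Big\|_q\le C(T,q,L)\,\frac{1+\|X_0\|}{\sqrt d}.
\]
\item Fix $\delta\in(0,1]$ and $0<c<1/13$. Suppose that $\gamma_k\Tr(S_i)/d\le4-2\delta$ for all $i,k$, and that $\ell\le d^{2c}$. Then there is $\zeta>0$ such that, w.o.p.,
\[
\sup_{t\le d^c}\Big|\frac{\cL(X_{td})}{\sL(t)}-1\Big|\le d^{-\zeta}.
\]
\end{enumerate}
Both statements also hold for the binary loss $\log(1+e^{\mp r})$, with $\ell=1$.
\end{proposition}

The proof is in Appendix \ref{app}. The second bound is relative, so it remains informative when the risk tends to zero. Any scaling law for $\sL$ on $[0,d^c]$, such as those studied in \cite{CS}, therefore holds along a single run of SGD.

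A long horizon is particularly relevant when there are many labels. With $\ell$ equally likely labels, the learning time found in \cite{Tsi} is of order $\ell\log\ell$. This is beyond the reach of an error bound $e^{CT}d^{-1/2}$ already when $\ell\asymp\log d$. Proposition \ref{prop:softmax} covers this time scale for $\ell\le d^{c'}$ with any $c'<1/13$.

\section{Square loss: An example with arbitrarily many classes}

Let the target be $y=(X^\star)^\top a+\e\in\R^\ell$ with centered noise, and let the loss be $\frac12\|X^\top a-y\|^2$. Then $X_k-X^\star$ follows \eqref{eq:sgd} with $f_i(r;\e)=\frac12\|r-\e\|^2$ and no frozen block. We define $\sL$ by applying \eqref{eq:ode} to this process.

\begin{proposition}[Least squares]\label{prop:mse}
Suppose that $\|K_i\|_\op$, $\|\mu_i\|$ and $\|X_0-X^\star\|$ are at most $L$, and that $\|\e\|_q\le L\sqrt q$ for all $q\ge2$. Then, for all $\ell$ and $\ls$,
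\[
\Big\|\sup_{t\le T}|\cL(X_{td})-\sL(t)|\Big\|_q\le C(T,q,L)\,d^{-1/2}.
\]
If also $\gamma_k\Tr(S_i)/d\le2-\delta$ for all $i,k$, then Theorem \ref{thm:long} applies with $\alpha=\beta=1$.
\end{proposition}

This is the normalization of the experiments in \cite[Section 4]{CS}, which use random means and go up to $\ls=d$. The proposition, proved in Appendix \ref{app}, accounts for the agreement of the risk curves observed there.

\section{Proof of Theorem \ref{thm:main}}

We use two standard estimates. Let $M$ be a deterministic linear map from $\R^d$ to a Euclidean space, and let $\|A\|_\op\le1$. For a sample $(i,a,\e)$,
\begin{equation}\label{eq:gauss}
\|Ma\|_q\le C_q\|M\|,\qquad \|a^\top Aa-\Tr(AS_i)\|_q\le C_q\sqrt d .
\end{equation}
These follow by conditioning on $i$, computing second moments and applying Gaussian hypercontractivity. In particular $\|a\|_q\le C_q\sqrt d$. With Assumption \ref{ass:growth}, we get for deterministic $W$
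\begin{equation}\label{eq:grad}
\|g_i(W^\top a;\e)\|_q\le C_q(1+\|W-W_0\|)^\alpha .
\end{equation}
We apply these bounds conditionally when $M$ or $W$ is independent of the sample.

Next, let $(N_k)$ be a martingale in a Euclidean space with $N_0=0$. Burkholder's inequality in Hilbert space \cite{Burk}, with the inequalities of Doob and Minkowski, gives for $q\ge2$
\begin{equation}\label{eq:bdg}
\Big\|\max_{k\le n}\|N_k\|\Big\|_q\le C_q\Big(\sum_{k\le n}\|N_k-N_{k-1}\|_q^2\Big)^{1/2},
\end{equation}
where $C_q$ does not depend on the dimension.

\subsection{Gaussian representation of the solution}\label{sec:gauss}

For a square-integrable random matrix $U\in\R^{d\times\lb}$, put $\theta_i[U]=\E\theta_i(U)$ and
\[
\bb[U]=\sum_ip_i\big(K_iUH_i(\theta_i[U])+\mu_ih_i(\theta_i[U])^\top\big),\qquad \bC[U]=\sum_ip_i\,S_i\otimes F_i(\theta_i[U]).
\]
Thus $\bb[U]$ is an affine function of $U$. Its coefficients, and $\bC[U]$, depend only on the mean and covariance of $U$.

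Given finitely many such matrices $U,V,\dots$ on one probability space, let $r_i(U),r_i(V),\dots$ be jointly Gaussian vectors in $\R^{\lb}$, independent of $\e$, with
\[
\E r_i(U)=(\E U)^\top\mu_i,\qquad \operatorname{Cov}(r_i(U),r_i(V))=\E[U^\top K_iV].
\]
The vector $r_i(U)$ is almost surely linear in $U$, and $\|r_i(U)\|_q\le C_q\|U\|_2$.

\begin{lemma}[Integration by parts]\label{lem:stein}
We have
\begin{equation}\label{eq:stein}
\E\ip{V,\bb[U]}=\sum_ip_i\,\E\ip{r_i(V),g_i(r_i(U))}.
\end{equation}
Moreover, with $C=C(L)$,
\begin{equation}\label{eq:bC}
\|\bb[U]\|_2^2+d^{-1}\Tr\bC[U]\le C(1+\|U-W_0\|_2)^{2\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
By Gaussian integration by parts, the $i$th expectation on the right of \eqref{eq:stein} equals $\ip{(\E V)^\top\mu_i,h_i}+\E\Tr(V^\top K_iUH_i)$. This proves the identity. Assumption \ref{ass:growth} gives
\[
\Tr F_i(\theta_i[U])=\E\|g_i(r_i(U))\|^2\le C(1+\|U-W_0\|_2)^{2\alpha}.
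\]
Since $\Tr S_i\le Cd$, this bounds $\Tr\bC[U]$. To bound $\bb[U]$, take $V=\bb[U]$ in \eqref{eq:stein} and use Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Existence and representation]\label{lem:rep}
The system \eqref{eq:ode} has a unique global solution. It is given by $\sM_t=\E Y_t$ and $\sZ_t(A)=\E Y_t^\top AY_t$, where
\begin{equation}\label{eq:sde}
\dif Y_t=-\gamma(t)\bb[Y_t]\dif t+\gamma(t)d^{-1/2}\,\bC[Y_t]^{1/2}\dif\mathsf B_t,\qquad Y_0=W_0,
\end{equation}
and $\mathsf B$ is a standard Brownian motion in $\R^{d\times\lb}$. The last block of $Y_t$ is $X^\star$, and $\|Y_t-W_0\|_2\le e^{Ct}$.
\end{lemma}

\begin{proof}
Extend $h_i,H_i,F_i$ to all matrices $B$ by first projecting $B$ onto the positive semidefinite cone. The extended system is locally Lipschitz, so it has a unique maximal solution. Evaluate $h_i,H_i,F_i$ along this solution, and let $Y$ solve the linear equation obtained by using these coefficients in \eqref{eq:sde}.

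By It\^o's formula, the pair $(\E Y_t,\ A\mapsto\E Y_t^\top AY_t)$ solves \eqref{eq:ode} with the same frozen coefficients. That system is linear, so the pair equals $(\sM_t,\sZ_t)$. Hence $\sZ_t(K_i)\succeq0$, the projection has no effect, and \eqref{eq:sde} holds. The last block is constant because the last block of $g_i$ vanishes.

Finally, $N(t)=\|Y_t-W_0\|_2^2$ satisfies
\begin{equation}\label{eq:N}
\dot N=-2\gamma(t)\,\E\ip{Y_t-W_0,\bb[Y_t]}+\gamma(t)^2d^{-1}\Tr\bC[Y_t].
\end{equation}
By \eqref{eq:bC}, $\dot N\le C(1+N)$. This gives the norm bound and rules out explosion.
\end{proof}

\subsection{Doob decomposition and error bounds}\label{sec:doob}

For the rest of this section, constants may depend on $T$. Put $D_k=W_k-W_0$.

\begin{lemma}[Non-explosiveness]\label{lem:norm}
For every $q\ge2$ we have $\|\max_{k\le Td}\|D_k\|\|_q\le C_q$. There is $R=R(T,L)$ such that the event $\Omega=\{\max_{k\le Td}\|D_k\|\le R\}$ satisfies $\mathbb P(\Omega^c)\le C_qd^{-q}$ for every $q\ge2$.
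\end{lemma}

\begin{proof}
Let
\[
x_k=\|D_{k+1}\|^2-\|D_k\|^2=-2\eta\ip{D_k^\top a,g}+\eta^2\|a\|^2\|g\|^2 .
\]
By \eqref{eq:gauss} and \eqref{eq:grad}, $\E[|x_k|^q\mid\cF_k]^{1/q}\le C_q(1+\|D_k\|^2)/d$. The $L^q$ norm of $1+\|D_k\|^2$ therefore grows by a factor of at most $1+C_q/d$ at each step. Hence $\|x_k\|_q\le C_q/d$ for $k\le Td$, and summing proves the first claim.

By \eqref{eq:bdg} and Markov's inequality, the martingale with increments $x_k-\E[x_k\mid\cF_k]$ stays in $[-1,1]$ up to step $Td$, except with probability $C_qd^{-q}$. When it does,
\[
\|D_n\|^2\le1+\frac Cd\sum_{k<n}(1+\|D_k\|^2),\qquad n\le Td.
\]
The discrete Gr\"onwall inequality gives the second claim.
\end{proof}

Fix $\kappa\ge1+\|W_0\|$. Call $A$ \emph{admissible} if $\|A\|_\op\le1$, and call $P$ admissible if $\|P\|_\op\le1$ and $\|P\|\le\kappa$. Write $Z_k(A)=W_k^\top AW_k$, and define the residuals
\begin{align*}
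\cE_t(A)&=Z_{td}(A)-Z_0(A)-\int_0^t\sF_s(W_{sd},Z_{sd};A)\dif s,\\
\cE'_t(P)&=\Big(W_{td}-W_0-\int_0^t\sG_s(W_{sd},Z_{sd})\dif s\Big)^\top P .
\end{align*}

\begin{lemma}[Residual bounds]\label{lem:res}
For admissible $A$ and $P$,
\[
\Big\|\sup_{t\le T}\big(\|\cE_t(A)\|+|\Tr\cE_t(A)|+\|\cE'_t(P)\|\big)\Big\|_q\le C_q\,\kappa/\sqrt d .
\]
\end{lemma}

\begin{proof}
The increment of $Z_k(A)$ is exactly
\[
\Xi_k=-\eta\big(W_k^\top Aa\,g^\top+g\,a^\top AW_k\big)+\eta^2(a^\top Aa)\,gg^\top .
\]
It is a sum of three matrices of rank at most one. By \eqref{eq:gauss}, \eqref{eq:grad} and Lemma \ref{lem:norm}, its nuclear norm is at most $C_q\kappa/d$ in $L^q$. Gaussian integration by parts gives
\begin{equation}\label{eq:drift}
\E[ag^\top\mid\cF_k]=\sum_ip_i\big(K_iW_kH_i(\theta_i(W_k))+\mu_ih_i(\theta_i(W_k))^\top\big).
\end{equation}
Consequently
\[
\E[\Xi_k\mid\cF_k]=\frac1d\sF_{k/d}(W_k,Z_k;A)+\Upsilon_k,\qquad
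\Upsilon_k=\eta^2\,\E\big[\big(a^\top Aa-\Tr(AS_{i_{k+1}})\big)gg^\top\mid\cF_k\big].
\]
By Cauchy--Schwarz and \eqref{eq:gauss}, the nuclear norm of $\Upsilon_k$ is at most $C_qd^{-3/2}$ in $L^q$. With $n=\lfloor td\rfloor$,
\[
\cE_t(A)=\sum_{k<n}\big(\Xi_k-\E[\Xi_k\mid\cF_k]\big)+\sum_{k<n}\Upsilon_k-(td-n)\big(\E[\Xi_n\mid\cF_n]-\Upsilon_n\big).
\]
We bound the supremum of each term, and of its trace, in $L^q$. The first contributes $C_q\kappa/\sqrt d$ by \eqref{eq:bdg}. The second contributes $C_q/\sqrt d$. The third contributes at most $(Td+1)^{1/q}C_q\kappa/d\le C_q\kappa/\sqrt d$.

The increment of $W_k^\top P$ is $-\eta\,g(P^\top a)^\top$, whose $L^q$ norm is at most $C_q\kappa/d$. The same argument, without $\Upsilon_k$, bounds $\cE'_t(P)$.
\end{proof}

\subsection{Stability and conclusion}\label{sec:gronwall}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For admissible $A$ and any $W$,
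\begin{equation}\label{eq:ball}
\|W^\top AW-W_0^\top AW_0\|\le2L\|W-W_0\|+\|W-W_0\|^2 .
\end{equation}
Together with Lemma \ref{lem:rep}, this shows that $\|\sM_s\|_\op$ and $\|\sZ_s(A)\|_\op$ are at most $C$ for $s\le T$. It also shows that, on $\Omega$, both $\vartheta_i(s)$ and $\theta_i(W_{sd})$ lie within a constant distance $R'$ of $\theta_i(W_0)$, for all $i$ simultaneously.

On this ball $h_i,H_i,F_i$ are $L_{R'}$-Lipschitz, and $\|h_i\|\le C$ by \eqref{eq:grad}. We also have $\|H_i\|_\op\le L_{R'+1}$ there, since $H_i^\top$ is the Jacobian of $h_i$ in $m$. Put
\[
e_i(s)=\|\Delta_s(K_i)\|+\|\Gamma_s(\mu_i)\|\ \ge\ \|\theta_i(W_{sd})-\vartheta_i(s)\| .
\]
We subtract \eqref{eq:ode} from the equations defining the residuals. A typical term is
\begin{multline*}
Z_{sd}(AK_i)H_i(\theta_i(W_{sd}))-\sZ_s(AK_i)H_i(\vartheta_i(s))\\
=\Delta_s(AK_i)H_i(\theta_i(W_{sd}))+\sZ_s(AK_i)\big(H_i(\theta_i(W_{sd}))-H_i(\vartheta_i(s))\big).
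\end{multline*}
In each product we estimate the difference in Hilbert--Schmidt norm and the other factor in operator norm. Treating all terms in this way, and using $|\Tr(AS_i)|\le Cd$, we find on $\Omega$
\begin{align*}
\|\Delta_t(A)\|&\le\|\cE_t(A)\|+C\int_0^t\sum_ip_i\Big(\|\Delta_s(AK_i)\|+\|\Delta_s(K_iA)\|\\
&\hspace{4.6cm}+\|\Gamma_s(A\mu_i)\|+\|\Gamma_s(A^\top\mu_i)\|+e_i(s)\Big)\dif s,\\
\|\Gamma_t(P)\|&\le\|\cE'_t(P)\|+C\int_0^t\sum_ip_i\big(\|\Gamma_s(K_iP)\|+e_i(s)\big)\dif s .
\end{align*}
Every argument of $\Delta_s$ and $\Gamma_s$ on the right is deterministic, and is admissible after division by $L$. Define
\[
u(t)=\sup_A\Big\|\mathbf 1_\Omega\sup_{s\le t}\|\Delta_s(A)\|\Big\|_q+\sup_P\Big\|\mathbf 1_\Omega\sup_{s\le t}\|\Gamma_s(P)\|\Big\|_q,
\]
with suprema over admissible matrices. This function is finite and nondecreasing. Minkowski's inequality, $\sum_ip_i=1$ and Lemma \ref{lem:res} give
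\[
u(t)\le C_q\kappa/\sqrt d+C\int_0^tu(s)\dif s .
\]
Hence $u(T)\le C_q\kappa/\sqrt d$.

By \eqref{eq:ball}, both errors are always at most $C(1+\max_{k\le Td}\|D_k\|)^2$. Cauchy--Schwarz and Lemma \ref{lem:norm} then show that $\Omega^c$ contributes at most $C_q/\sqrt d$. Taking $\kappa=1+\|W_0\|+\|P\|$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:long}}

In this section all four assumptions hold and $1\le T\le d$. Constants depend only on $L,\beta,\delta$ and the indicated moment, and \emph{not} on $T$. Put
\[
G=\Lambda^\alpha,\qquad \sigma=\Lambda^{5/2}G^2/\sqrt d .
\]
The gradient of a smooth convex function is cocoercive \cite{BH}. Thus, if $r$ and $r'$ have the same last block,
\begin{equation}\label{eq:coco}
\|g_i(r)-g_i(r')\|^2\le\beta\ip{g_i(r)-g_i(r'),r-r'} .
\end{equation}
We use the learning-rate condition in the form
\begin{equation}\label{eq:rate}
(1+\delta/4)\,\eta_k\beta\max_i\Tr S_i\le2-\delta/2,
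\end{equation}
together with the inequality $(x+y)^2\le(1+\delta/4)x^2+Cy^2$. Define the independent random variables
\[
\chi_k=\big((1+\delta/4)\eta_k\beta\|a_{k+1}\|^2-2\big)_+ .
\]
By \eqref{eq:rate}, $\chi_k\le Cd^{-4}\big(\|a_{k+1}\|^2-\Tr S_{i_{k+1}}\big)^4$. Hence $\|\chi_k\|_q\le C_qd^{-2}$ by \eqref{eq:gauss}.

\subsection{Concentration around the mean}\label{sec:conc}

We apply the following energy estimate to the iterates, to the effect of removing one sample, and to the error in linearizing that effect.

\begin{lemma}[Forced recursions]\label{lem:energy}
Let $(U_k)_{j\le k\le Td}$ be adapted to $(\cF_k)$, and suppose that
\[
U_{k+1}=U_k-\eta_ka_{k+1}(u_k+\phi_k)^\top,\qquad \|u_k\|^2\le\beta\ip{u_k,U_k^\top a_{k+1}} .
\]
Then $\max_k\|U_k\|_q\le C_q\big(\|U_j\|_q+T\max_k\|\phi_k\|_{2q}\big)$ for all $q\ge2$.
\end{lemma}

\begin{proof}
Put $y=U_k^\top a$, so that $\|u_k\|\le\beta\|y\|$. Expanding the square gives
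\begin{align*}
\|U_{k+1}\|^2&\le\|U_k\|^2+\frac\eta\beta\Big((1+\delta/4)\eta\beta\|a\|^2-2\Big)\|u_k\|^2+2\eta\|y\|\|\phi_k\|+C\eta^2\|a\|^2\|\phi_k\|^2\\
&\le\|U_k\|^2+\eta\beta\chi_k\|y\|^2+2\eta\|y\|\|\phi_k\|+C\eta^2\|a\|^2\|\phi_k\|^2 .
\end{align*}
Let $x_k=\|U_k\|_q$ and $z=\max_k\|\phi_k\|_{2q}$. Conditioning on $\cF_k$ and using \eqref{eq:gauss}, we get $\|y\|_q\le C_qx_k$ and $\|\chi_k\|y\|^2\|_{q/2}\le C_qd^{-2}x_k^2$. Taking $L^{q/2}$ norms therefore yields
\[
x_{k+1}^2\le(1+C_qd^{-3})x_k^2+\frac{C_q}{d}(x_kz+z^2)\le\Big(1+\frac{C_q}{Td}\Big)x_k^2+\frac{C_qT}{d}z^2 .
\]
The last step uses $x_kz\le x_k^2/T+Tz^2$. Iterating at most $Td$ times proves the lemma.
\end{proof}

Apply the lemma to $U_k=W_k-W_0$, with $\phi_k=g_{i_{k+1}}(W_0^\top a_{k+1})$. Its hypothesis is \eqref{eq:coco}. Using \eqref{eq:grad} and $\|W_0\|\le L\sqrt{\lb}$, we obtain for $k\le Td$
\begin{equation}\label{eq:apriori}
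\|W_k-W_0\|_q\le C_qT,\qquad \|W_k\|_q\le C_q\Lambda,\qquad \|g_{i_{k+1}}(W_k^\top a_{k+1})\|_q\le C_qG .
\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
Let $A,P$ be deterministic, with $\|A\|_\op\le1$ and $\|P\|\le\Lambda$. Let $\Phi(W)$ be either $W^\top AW$ or $W^\top P$. Then
\[
\|\Phi(W_n)-\E\Phi(W_n)\|_q\le C_q\sigma\qquad\text{for }n\le Td .
\]
\end{lemma}

\begin{proof}
Fix $1\le j\le n$. Let $W'$ be the run on the same samples with $\gamma_{j-1}$ replaced by zero. It is independent of sample $j$ and also satisfies \eqref{eq:apriori}. For $k\ge j$ put $E_k=W_k-W_k'$. Then
\[
E_j=-\eta_{j-1}a_j\hat g^\top,\qquad \hat g=g_{i_j}(W_{j-1}^\top a_j).
\]
By \eqref{eq:coco} and Lemma \ref{lem:energy} with $\phi_k=0$,
\begin{equation}\label{eq:first}
\|E_k\|_q\le C_qG/\sqrt d .
\end{equation}
We show that $E_n$ is smaller by another factor $\sqrt d$, up to powers of $\Lambda$, in directions that are independent of sample $j$.

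\emph{Linearization.} Let $\mathsf H_k$ be the matrix $\nabla_x^2f_{i_{k+1}}(W_k'^\top a_{k+1})$, padded with zeros to size $\lb\times\lb$. Define
\[
J_k(V)=V-\eta_ka_{k+1}a_{k+1}^\top V\mathsf H_k,\qquad V_j=E_j,\qquad V_{k+1}=J_k(V_k).
\]
The last block of $E_k$ vanishes, so Taylor's formula gives
\[
E_{k+1}=J_k(E_k)-\eta_ka_{k+1}\phi_k^\top,\qquad \|\phi_k\|\le L\|E_k^\top a_{k+1}\|^2 .
\]
By \eqref{eq:gauss} and \eqref{eq:first}, $\|\phi_k\|_{2q}\le C_qG^2/d$. Since $0\preceq\mathsf H_k\preceq\beta I$, Lemma \ref{lem:energy} applies to $U_k=E_k-V_k$ with $u_k=\mathsf H_kU_k^\top a_{k+1}$. It gives
\begin{equation}\label{eq:second}
\|E_n-V_n\|_q\le C_qTG^2/d .
\end{equation}

\emph{The linear term.} The operator $J_k$ is self-adjoint, with spectrum in $[1-\eta_k\beta\|a_{k+1}\|^2,1]$. Hence $J=J_{n-1}\cdots J_j$ satisfies $\|J\|_\op\le\prod_k(1+\chi_k)$. By independence, this product has $L^q$ norm at most $(1+C_qd^{-2})^{Td}\le C_q$. Note that $J$ does not depend on sample $j$.

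Let $Q$ be one of $P$, $AW_n'$ and $A^\top W_n'$. It does not depend on sample $j$ either, and $\|Q\|_q\le C_q\Lambda$. Let $(e_v)$ be the standard basis of $\R^{\lb}$, and consider the linear map
\[
Ma=\big(Q^\top J(ae_v^\top)\big)_{v\le\lb}.
\]
Its Hilbert--Schmidt norm equals that of the operator $V\mapsto Q^\top J(V)$, which is at most $\sqrt{\lb}\,\|Q\|\|J\|_\op$. By Cauchy--Schwarz, $\|Q^\top V_n\|\le\eta_{j-1}\|\hat g\|\|Ma_j\|$. H\"older's inequality, \eqref{eq:gauss} and \eqref{eq:second} now give
\[
\|Q^\top E_n\|_q\le C_q\Lambda\big(\sqrt{\lb}\,G+TG^2\big)/d\le C_q\Lambda^2G^2/d .
\]
Also $\|E_n^\top AE_n\|_q\le C_qG^2/d$ by \eqref{eq:first}. Therefore $\|\Phi(W_n)-\Phi(W_n')\|_q\le C_q\Lambda^2G^2/d$.

\emph{Summation.} We have $\E[\Phi(W_n')\mid\cF_j]=\E[\Phi(W_n')\mid\cF_{j-1}]$. The $j$th increment of the martingale $\E[\Phi(W_n)\mid\cF_j]$ thus has $L^q$ norm at most $C_q\Lambda^2G^2/d$. Summing by \eqref{eq:bdg} gives the bound $C_q\sqrt{Td}\,\Lambda^2G^2/d\le C_q\sigma$.
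\end{proof}

\subsection{Stability of approximate solutions}\label{sec:stab}

For square-integrable random matrices $U,V$, let $\dd(U,V)$ be the $2$-Wasserstein distance between the Gaussian laws having the same means and covariances as $U$ and $V$. This is the Bures--Wasserstein distance. When a covariance $\bC$ appears as an argument, it stands for $\cN(0,\bC)$. The function $\dd$ satisfies the triangle inequality, and
\begin{equation}\label{eq:bures}
\dd(U,V)\le\|U-V\|_2,\qquad \dd(\bC,\bC')^2\le\|\bC^{1/2}-\bC'^{1/2}\|^2\le\|\bC-\bC'\|_* .
\end{equation}
The first bound \cite{Gel} holds for every coupling: replace $(U,V)$ by a Gaussian pair with the same mean and covariance. The second comes from the coupling $(\bC^{1/2}z,\bC'^{1/2}z)$ with $z$ standard Gaussian. The third is the Powers--St{\o}rmer inequality \cite{PS}.

\begin{lemma}[Dissipation controls the noise]\label{lem:diss}
Let $U,V$ be defined on one probability space, both with last block $X^\star$. Put
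\[
\cD=\cD(U,V)=\sum_ip_i\,\E\|g_i(r_i(U))-g_i(r_i(V))\|^2 .
\]
Then $\cD\le C\|U-V\|_2^2$, and
\[
\E\ip{U-V,\bb[U]-\bb[V]}\ge\frac{\cD}{\beta},\qquad \|\bb[U]-\bb[V]\|_2^2\le C\cD,\qquad \dd(\bC[U],\bC[V])^2\le\cD\max_i\Tr S_i .
\]
\end{lemma}

\begin{proof}
The last block of $r_i(U)-r_i(V)=r_i(U-V)$ has zero mean and variance, so \eqref{eq:coco} applies. It gives $\cD\le\beta^2\max_i\|r_i(U-V)\|_2^2\le C\|U-V\|_2^2$.

Subtract the identities \eqref{eq:stein} for $\bb[U]$ and $\bb[V]$. Testing against $U-V$ and using \eqref{eq:coco} gives the first displayed bound. Testing against $\bb[U]-\bb[V]$ and using Cauchy--Schwarz gives the second.

For the third, draw a class $i$. Given $i$, draw independently $\tilde a\sim\cN(\mu_i,K_i)$, a uniform sign $\varsigma$, and $(r_i(U),r_i(V),\e)$. The matrices $\varsigma\tilde a\,g_i(r_i(U))^\top$ and $\varsigma\tilde a\,g_i(r_i(V))^\top$ are centered, with covariances $\bC[U]$ and $\bC[V]$. Apply the first bound in \eqref{eq:bures}.
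\end{proof}

\begin{definition}[$\omega$-approximate solution]
A sequence $(U_k)_{0\le k\le Td}$ of square-integrable random matrices with last block $X^\star$ is an \emph{$\omega$-approximate solution} if $U_0=W_0$ and
\[
U_{k+1}=U_k-\eta_k\big(\bb[U_k]+\xi_k+\rho_k\big).
\]
Here $\xi_k$ is centered and uncorrelated with $U_k$, and we require $\dd(\xi_k,\bC[U_k])\le\omega\sqrt d$ and $\|\rho_k\|_2\le\omega$.
\end{definition}

\begin{proposition}[Stability]\label{prop:stab}
If $d\ge d_0$, any two $\omega$-approximate solutions satisfy $\dd(U_k,U_k')\le CT\omega$ for all $k\le Td$.
\end{proposition}

\begin{proof}
Put $x_k=\dd(U_k,U_k')$. Let $(U,U')$ be an optimal coupling of the two Gaussian laws defining $x_k$. Independently, let $(\xi,\xi')$ be an optimal coupling of those defining $\dd(\xi_k,\xi_k')$.

The map $\bb$ is affine, with coefficients determined by the first two moments. Hence $U-\eta(\bb[U]+\xi)$ has the same mean and covariance as $U_{k+1}+\eta\rho_k$, and likewise for the primed sequence. By \eqref{eq:bures},
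\[
x_{k+1}\le2\eta\omega+\Big(\big\|U-U'-\eta(\bb[U]-\bb[U'])\big\|_2^2+\eta^2\dd(\xi_k,\xi_k')^2\Big)^{1/2}.
\]
Let $\cD=\cD(U,U')$. By Lemma \ref{lem:diss}, the first term under the root is at most $x_k^2-2\eta\cD/\beta+C\eta^2\cD$. The same lemma, the triangle inequality and \eqref{eq:rate} bound the second term by
\[
\eta^2\Big(\big(\cD\max_i\Tr S_i\big)^{1/2}+2\omega\sqrt d\Big)^2\le(2-\delta/2)\frac{\eta\cD}{\beta}+\frac{C\omega^2}{d}.
\]
The total coefficient of $\cD$ is $\eta\big(C\eta-\delta/(2\beta)\big)$, which is nonpositive for $d\ge d_0$. Thus
\[
x_{k+1}\le C\omega/d+(x_k^2+C\omega^2/d)^{1/2},\qquad x_0=0 .
\]
By induction, $x_k\le C\omega k/d+(C\omega^2k/d)^{1/2}$.
\end{proof}

\subsection{SGD and the Gaussian process are approximate solutions}\label{sec:approx}

\begin{lemma}\label{lem:sgdapprox}
The SGD iterates form a $C\Lambda\sigma$-approximate solution.
\end{lemma}

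\begin{proof}
Let $b_k=\E[ag^\top\mid\cF_k]$, and put $\xi_k=ag^\top-b_k$ and $\rho_k=b_k-\bb[W_k]$. Then $\xi_k$ is centered and uncorrelated with $W_k$. Lemma \ref{lem:conc} gives
\begin{equation}\label{eq:theta}
\max_i\|\theta_i(W_k)-\theta_i[W_k]\|_4\le C\sigma .
\end{equation}
By \eqref{eq:drift} and the Lipschitz bounds on $h_i$ and $H_i$, we get $\|\rho_k\|_2\le C(1+\|W_k\|_4)\sigma\le C\Lambda\sigma$.

To treat the noise, condition on $W_k$ and on the class $i$, and write $a=\mu_i+K_i^{1/2}v$ with $v$ standard Gaussian. Let $\Pi$ be the orthogonal projection onto the range of $K_i^{1/2}W_k$. Its rank is at most $\lb$, and $g$ depends on $v$ only through $\Pi v$. With an independent copy $v'$ of $v$, put
\[
\tilde a=\mu_i+K_i^{1/2}\big(\Pi v'+(I-\Pi)v\big).
\]
Conditionally, $\tilde a$ has law $\cN(\mu_i,K_i)$ and is independent of $g$. Also $\|a-\tilde a\|_4\le C\sqrt{\lb}$.

Let $\varsigma$ be an independent uniform sign. The matrix $\varsigma\xi_k$ has the same mean and covariance as $\xi_k$. The matrix $\varsigma\tilde ag^\top$ is centered, with covariance
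\[
\tilde\bC=\sum_ip_i\,S_i\otimes\E F_i(\theta_i(W_k)).
\]
Applying \eqref{eq:bC} conditionally on $W_k$ and using \eqref{eq:apriori} gives $\|b_k\|_2\le CG$. Therefore
\[
\dd(\xi_k,\tilde\bC)\le\|b_k\|_2+\|a-\tilde a\|_4\|g\|_4\le C\sqrt{\lb}\,G\le C\sigma\sqrt d .
\]
Finally, expand $F_i$ at $\theta_i[W_k]=\E\theta_i(W_k)$. The linear term has mean zero, so Assumption \ref{ass:convex} and \eqref{eq:theta} give
\[
\|\E F_i(\theta_i(W_k))-F_i(\theta_i[W_k])\|_*\le C\sigma^2 .
\]
Since $\|S_i\otimes M\|_*=\Tr(S_i)\|M\|_*$, \eqref{eq:bures} yields $\dd(\tilde\bC,\bC[W_k])\le C\sigma\sqrt d$.
\end{proof}

\begin{lemma}\label{lem:Yapprox}
For $s,t\le T$ with $|s-t|\le1/d$, we have $\|Y_t\|_2\le C\Lambda$ and $\|Y_s-Y_t\|_2\le CG/\sqrt d$. The sequence $(Y_{k/d})$ is a $(CG/\sqrt d)$-approximate solution.
\end{lemma}

\begin{proof}
Let $N=\|Y_t-W_0\|_2^2$ and $\cD=\cD(Y_t,W_0)$. Lemma \ref{lem:diss}, together with \eqref{eq:grad} and \eqref{eq:bC} at $W_0$, gives
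\[
\E\ip{Y_t-W_0,\bb[Y_t]}\ge\cD/\beta-C\sqrt N,\qquad \Tr\bC[Y_t]\le\big((1+\delta/4)\cD+C\big)\max_i\Tr S_i .
\]
Insert these bounds in \eqref{eq:N}. By \eqref{eq:rate} the coefficient of $\cD$ is nonpositive, so $\dot N\le C(1+\sqrt N)$. Hence $\sqrt N\le CT$, which bounds $\|Y_t\|_2$. Now \eqref{eq:bC} gives $\|\bb[Y_t]\|_2\le CG$ and $\Tr\bC[Y_t]\le CdG^2$. The increment bound follows from \eqref{eq:sde}.

Integrating \eqref{eq:sde} over $I_k=[k/d,(k+1)/d]$ produces the required recursion, with
\[
\rho_k=d\int_{I_k}\big(\bb[Y_s]-\bb[Y_{k/d}]\big)\dif s,\qquad \xi_k=-\sqrt d\int_{I_k}\bC[Y_s]^{1/2}\dif\mathsf B_s .
\]
Lemma \ref{lem:diss} and the increment bound give $\|\rho_k\|_2\le CG/\sqrt d$ and $\dd(\bC[Y_s],\bC[Y_{k/d}])\le CG$ for $s\in I_k$. The matrix $\xi_k$ is centered and independent of $Y_{k/d}$. Its covariance is the average of $\bC[Y_s]$ over $I_k$. Choosing $s$ uniformly in $I_k$ and then using the coupling from Lemma \ref{lem:diss} shows that $\dd(\xi_k,\bC[Y_{k/d}])\le CG$.
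\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
Apply Proposition \ref{prop:stab} with $\omega=C\Lambda\sigma$ to the sequences of Lemmas \ref{lem:sgdapprox} and \ref{lem:Yapprox}. With the increment bound, this gives
\[
\dd(W_{td},Y_t)\le C\Lambda^2\sigma\qquad\text{for all }t\le T .
\]
Let $(U,V)$ be an optimal coupling of the corresponding Gaussian laws. By Lemma \ref{lem:rep},
\[
\|\E\Delta_t(A)\|_*=\|\E[U^\top AU-V^\top AV]\|_*\le\|U-V\|_2\big(\|U\|_2+\|V\|_2\big)\le C\Lambda^3\sigma,
\]
and $\|\E\Gamma_t(P)\|\le\|U-V\|_2\le C\Lambda^2\sigma$.

On $\lb\times\lb$ matrices we have $\|\cdot\|_*\le\sqrt{\lb}\,\|\cdot\|$. By Lemma \ref{lem:conc}, the centered errors therefore contribute at most $C_q\Lambda\sigma$ in $L^q$. Since $\Lambda^3\sigma=\Lambda^{11/2+2\alpha}/\sqrt d$, this proves the bound for a single $t$.

The centered errors depend on $t$ only through $\lfloor td\rfloor$, which takes at most $d^2+1$ values. Taking their maximum costs a factor $(d^2+1)^{1/q'}$ in $L^{q'}$. Choose $q'\ge\max(q,2/\zeta)$.
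\end{proof}

\appendix
\section{Proofs for the examples}\label{app}

We enlarge $L$ by an absolute factor when needed.

\subsection{Lower bounds (Proposition \ref{prop:sharp})}

In the first model $g_i=(-1)^ie_1$, $H_i=0$ and $F_i=e_1e_1^\top$. The assumptions hold with $\alpha=0$ and $\beta=\delta=1$. We have $\sZ_t(I)=W_0^\top W_0+te_1e_1^\top$ and $W_{td}=W_0+\xi e_1^\top$, where $\xi\sim\cN(0,(t/d)I)$. With $w=W_0^\top\xi$,
\[
\Delta_t(I)=\big(we_1^\top+e_1w^\top\big)+\big(\|\xi\|^2-t\big)e_1e_1^\top .
\]
The first term is odd in $\xi$ and the second is even, so they are orthogonal in $L^2$. The second moment of the first is at least $2\E\|w\|^2=2t\|W_0\|^2/d$. That of the second equals $2t^2/d$.

In the second model $h_i=(-1)^i-m$, $H_i=-1$ and $F_i=B+h_i^2$. Assumptions \ref{ass:data}--\ref{ass:lip} hold with $\alpha=1$, and $\sM_t=0$. The recursion is $W_{k+1}=W_k+d^{-1}a(a^\top W_k-\varsigma)$, with an independent uniform sign $\varsigma$. Hence
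\[
\E\|W_{k+1}\|^2\ge(1+2/d)\,\E\|W_k\|^2+1/d .
\]
Since $(1+2/d)^d\ge3$, it follows that $\E\|W_{td}\|^2\ge(3^t-1)/2$. Rotation invariance gives $\E(v^\top W_{td})^2=\E\|W_{td}\|^2/d$. \qed

\subsection{Logistic regression (Proposition \ref{prop:softmax})}

\emph{The assumptions hold with constants independent of $\ell$.} Let $w_j=e^{r_j}/\sum_ue^{r_u}$, so that $g_i=w-e_{y(i)}$. Thus Assumption \ref{ass:growth} holds with $\alpha=0$. The Hessian $\operatorname{diag}(w)-ww^\top$ is positive semidefinite, with absolute row sums $2w_j(1-w_j)\le1/2$. We may therefore take $\beta=1/2$.

A monomial $Q=\prod_jw_j^{n_j}$ of degree $n$ satisfies $\partial_jQ=n_jQ-nw_jQ$. Since $\sum_jn_j=n$ and $\sum_jw_j=1$, induction on $k$ gives
\[
\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}Q|\le C_{n,k}\,Q .
\]
Hence the entries of the tensor $\nabla^kg_i$ have absolute sum at most $C_k$, for each $k\ge0$. By the product rule, the same is true of $\nabla^k(g_ig_i^\top)$.

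Let $r_s\sim\cN(m_s,B_s)$, where $(B_s,m_s)$, $s\in[0,1]$, is the segment from $\theta'$ to $\theta$. The Gaussian interpolation formula reads
\begin{equation}\label{eq:interp}
\frac{\dif}{\dif s}\E\psi(r_s)=\E\Big[\Big(\sum_j\dot m_j\partial_j+\frac12\sum_{j,k}\dot B_{jk}\partial_j\partial_k\Big)\psi(r_s)\Big].
\end{equation}
The entries of $\dot m$ and $\dot B$ are at most $\|\theta-\theta'\|$ in absolute value. The entrywise $\ell_1$ norm dominates both the Hilbert--Schmidt and the nuclear norm. Applying \eqref{eq:interp} once shows that $\cL_i,h_i,H_i,F_i$ are Lipschitz with absolute constants. Applying it twice gives the second-order bound on $F_i$. The bound on $\nabla^2g_i$ shows that the Hessian is Lipschitz.

Part 1 now follows from \eqref{eq:risk}. Under the hypothesis of part 2, Assumption \ref{ass:convex} holds as well.

\emph{A lower bound on the deterministic risk.} Here $g_i=\nabla f_i$, so \eqref{eq:interp} gives $\partial_m\cL_i=h_i$ and $\partial_B\cL_i=H_i/2$. By Lemma \ref{lem:rep},
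\[
\dot\sL=-\gamma(t)\|\bb[Y_t]\|_2^2+\frac{\gamma(t)^2}{2d}\sum_{i,j}p_ip_j\Tr(K_iS_j)\Tr(H_iF_j)\ \ge\ -L\|\bb[Y_t]\|_2^2,
\]
because $K_i,S_j,H_i,F_j$ are all positive semidefinite.

Fix $\nu\in(1,2)$. We have $\|g_i\|\le2(1-e^{-f_i})\le2\min(1,f_i)$, and so $\|g_i\|^\nu\le4f_i$. H\"older's inequality in \eqref{eq:stein}, with $V=\bb[Y_t]$, gives $\|\bb[Y_t]\|_2\le C_\nu\sL^{1/\nu}$. Therefore $\frac{\dif}{\dif t}\sL^{1-2/\nu}\le C_\nu$. Jensen's inequality and $\|W_0^\top\mu_i\|\le L^2$ give $\sL(0)\ge\log(1+e^{-2L^2})$. We conclude that
\[
\sL(t)\ge c_\nu(1+t)^{-\nu/(2-\nu)} .
\]

\emph{Conclusion.} Apply Theorem \ref{thm:long} with $T=d^c$, $A=K_i/L$ and $P=\mu_i/L$, so that $\Lambda\le3d^c$. Average over $i$ by Minkowski's inequality, and divide by the lower bound above. For every $q\ge2$ and $\zeta'>0$,
\[
\Big\|\sup_{t\le d^c}\Big|\frac{\cL(X_{td})}{\sL(t)}-1\Big|\Big\|_q\le C\,d^{\,c\left(\frac{11}{2}+\frac{\nu}{2-\nu}\right)-\frac12+\zeta'} .
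\]
Since $c<1/13$, the exponent is negative when $\nu$ is close to $1$ and $\zeta'$ is small. Markov's inequality with $q$ arbitrarily large proves part 2.

The binary loss is the restriction of \eqref{eq:softmax}, with $\ell=2$, to $r_2=0$. It inherits all the pointwise bounds used above, so the same proof applies. \qed

\subsection{Least squares (Proposition \ref{prop:mse})}

Here $h_i=m$, $H_i=I$, $F_i=B+mm^\top+\E\e\e^\top$ and $2\cL_i=\Tr F_i$. Assumptions \ref{ass:data}--\ref{ass:lip} hold with $\alpha=1$ and constants depending only on $L$. The second-order remainder of $F_i$ is $(m-m')(m-m')^\top$. Assumption \ref{ass:convex} therefore holds with $\beta=1$ under the stated learning-rate condition.

The trace is not Lipschitz in the Hilbert--Schmidt norm uniformly in $\ell$, so the risk needs one more step. We have
\begin{align*}
\Tr\sF_t(M,Z;A)&=-\gamma(t)\sum_ip_i\Big(\Tr Z(AK_i+K_iA)+\ip{M^\top(A+A^\top)\mu_i,M^\top\mu_i}\Big)\\
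&\qquad+\frac{\gamma(t)^2}{d}\sum_ip_i\Tr(AS_i)\Big(\Tr Z(K_i)+\|M^\top\mu_i\|^2+\E\|\e\|^2\Big).
\end{align*}
By Theorem \ref{thm:main} in $L^{2q}$, each term containing $M$ changes by $O(d^{-1/2})$ in $L^q$, uniformly on $[0,T]$, when $\sM_t$ is replaced by $W_{td}$. Put
\[
u(t)=\sup_{\|A\|_\op\le1}\Big\|\sup_{s\le t}|\Tr\Delta_s(A)|\Big\|_q .
\]
The trace bound in Lemma \ref{lem:res} gives $u(t)\le Cd^{-1/2}+C\int_0^tu(s)\dif s$. Hence $u(T)\le Cd^{-1/2}$. The proposition follows from Minkowski's inequality and the identity
\[
2\big(\cL(X_{td})-\sL(t)\big)=\sum_ip_i\Big(\Tr\Delta_t(K_i)+\|W_{td}^\top\mu_i\|^2-\|\sM_t^\top\mu_i\|^2\Big).
\]
\qed

\end{document}
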